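# The Exact Price of an Unknown Second Eigenvalue in Momentum-Based Power Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum accelerates the power method when its coefficient is tuned to the second eigenvalue. The delayed momentum power method of Rabbani, Jain, Rajkumar and Huang estimates that eigenvalue in a warm-up phase whose guarantee is unaccelerated. We determine what is possible with no estimation at all, when the top eigenvalue is known and the coefficients are fixed in advance. Cost is measured against an oracle that knows the spectrum. For small gaps and a small prescribed error, the best *delayed* (nondecreasing) schedule costs exactly twice as much as the oracle. The best schedule of any shape costs $c_*\approx1.13$ times as much, for an explicit constant $c_*$. If the error is not prescribed and the gap is at least $\Delta$, we give an exact formula for the optimal factor. It is asymptotic to $\frac1\pi\log\frac1\Delta$, and no predetermined polynomial method improves on it.

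## 1 Introduction

The power method $q_{k+1}=Aq_k$ approximates the dominant eigenvector $v_1$ of a symmetric matrix $A$. If $\lambda_1=1$ and $\lambda_2=1-\Delta$, it needs on the order of $\Delta^{-1}\log\frac1\epsilon$ iterations. Power+M (De Sa et al., 2018) uses the update
$$q_{k+1}=Aq_k-\beta_kq_{k-1}\tag{1}$$
with $\beta_k=\lambda_2^2/4$, and needs only $\mathcal O(\Delta^{-1/2}\log\frac1\epsilon)$.

Since $\lambda_2$ is rarely available, DMPower (Rabbani et al., 2021) delays the momentum. It takes $\beta_k=0$ while estimating $\lambda_2$ by deflation, then switches to a constant coefficient. The aim is to match an oracle with perfect spectral knowledge. However, the bound on the first phase is of order $1/\Delta+1/(\lambda_2-\lambda_3)$, up to logarithms.

**Removing the Pre-Momentum Phase.** We ask how close to the oracle one can get without learning anything about $\lambda_2$. We assume $\lambda_1$ is known, as it is for gossip matrices, reversible Markov chains and the normalized affinity matrices of spectral clustering. The answer depends on whether momentum may ever decrease, and on whether $\epsilon$ is given.

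**Theorem 1 (Informal).** *Let $\lambda_1$ be known and let the coefficients $\beta_k\ge0$ be fixed in advance. The best possible ratio to the oracle's iteration count is as follows.*

| Schedule | Given | Limit | Optimal ratio |
|---|---|---|---|
| delayed | $\epsilon$ | gap $\to0$, then $\epsilon\to0$ | $2$ |
| arbitrary | $\epsilon$ | gap $\to0$, then $\epsilon\to0$ | $c_*\approx1.13$ |
| arbitrary | gap $\ge\Delta$ | $\epsilon\to0$, then $\Delta\to0$ | $\frac1\pi\log\frac{8e^2}{\Delta}+o(1)$ |

**Summary of Contributions.** (1) No predetermined way of delaying momentum, however gradual, beats the factor 2 (Theorem 2). (2) We construct a non-monotone schedule with factor $c_*$ and prove that no schedule does better (Theorem 3). This is our main result. (3) When $\epsilon$ is not given, we solve the minimax problem exactly for every lower bound on the gap (Theorem 4). (4) When nothing is given, we characterize the achievable overheads (Corollary 5).

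## 2 Related Works

**Adaptive Momentum.** Besides DMPower, Austin, Pollock and Zhu (2024) update $\beta_k$ from residuals, and Aguié, Even and Massoulié (2026) use a heuristic based on an extra vector. These methods use feedback from the iterates. Our lower bounds measure what is lost without it.

**Predetermined Schedules.** Berthier, Bach and Gaillard (2020) use Jacobi polynomials for gossip. Aujol, Dossal and Rondepierre (2024) show that Nesterov friction proportional to $\log\frac1\epsilon$ gives the accelerated complexity up to a constant, without the strong convexity parameter. The upper bound in Theorem 2 is this idea combined with classical asymptotics. Restart sequences with logarithmic overhead appear in Luby, Sinclair and Zuckerman (1993) and, for acceleration, in Fercoq and Qu (2020). The upper bound in Corollary 5 is a variant of these. To our knowledge, the optimal ratios in Theorems 2–4 were not known.

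**Lower Bounds.** Arjevani and Shamir (2016) study predetermined methods through their residual polynomials. Tsai et al. (2026) and Jung, Cho and Yun (2026) bound the anytime convergence exponent of gradient descent. Ivanov and Totik (1990) characterize, up to constants, how fast one polynomial can decrease away from a point. Their integral test is the closest precursor of the lower bound in Corollary 5. An argument about one polynomial cannot prove Theorem 3, because at any single step a Chebyshev polynomial matches the oracle. Our proof couples different steps.

**Potential Theory.** We use standard tools from Saff and Totik (1997). Kuijlaars and Van Assche (1999) describe the zeros for slowly varying recurrences as mixtures of arcsine laws. Rakhmanov (1996) and Beckermann and Kuijlaars (2001) turn interlacing into a constraint on zero distributions. Ordering roots evenly to control intermediate iterates goes back to Lebedev and Finogenov (1971).

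## 3 Momentum Schedules without Spectral Estimation

**Problem Setup.** Let $A$ be symmetric, with a simple eigenvalue $\lambda_1=1$ and all other eigenvalues in $[-\lambda,\lambda]$, where $\lambda=1-\Delta$. A *schedule* is a sequence $\beta_0=0,\ \beta_1,\beta_2,\ldots\ge0$. It is *delayed* if it is nondecreasing and bounded by $1/4$, the upper end of Power+M's convergence range.

Update (1) gives $q_k=p_k(A)q_0$ for a monic polynomial $p_k$. Any normalization rescales both stored iterates together. The worst-case factor by which $k$ steps reduce $\tan\angle(q_0,v_1)$ is
$$E_k(\lambda)=\max_{|x|\le\lambda}\frac{|p_k(x)|}{|p_k(1)|}.$$
Since $p_k$ is even or odd, restricting to PSD matrices changes nothing. Let $K(\lambda,\epsilon)$ be the least $k$ such that $E_j(\lambda)\le\epsilon$ for all $j\ge k$. By Chebyshev's inequality, the best count for a known $\lambda$ is
$$K^*(\lambda,\epsilon)=\left\lceil\frac{\operatorname{arccosh}(1/\epsilon)}{\gamma(\lambda)}\right\rceil,\qquad\gamma(\lambda)=\operatorname{arccosh}\frac1\lambda\sim\sqrt{2\Delta}.$$
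Write $L=\log(1/\epsilon)$ and define
$$R(\epsilon)=\inf_{\text{schedules}}\ \limsup_{\lambda\to1}\frac{K(\lambda,\epsilon)}{K^*(\lambda,\epsilon)}.$$
Let $R_{\rm del}(\epsilon)$ be the same infimum over delayed schedules.

**Building Blocks.** A zero coefficient restarts (1), so concatenating schedules multiplies their polynomials. We normalize these polynomials to equal 1 at $x=1$, and use two kinds of block.

- A *run* with edge $\sigma$ and length $n$ has coefficients $0,\sigma^2/2,\sigma^2/4,\sigma^2/4,\ldots$. Its polynomial is $T_n(x/\sigma)/T_n(1/\sigma)$, or $x^n$ if $\sigma=0$.
- A *root block* at $\tau\in(0,\pi/2]$ has the two coefficients $0,\cos^2\tau$. At $x=\cos\theta$ its polynomial is $1-\sin^2\theta/\sin^2\tau$.

### 3.1 The Optimal Schedule

**Intuition.** A schedule that is near-optimal for every gap must, at time $t$, have damped every $x=\cos\theta$ with $\theta\gtrsim L/t$. An increasing schedule keeps damping eigenvalues that are already below $\epsilon$, and this wastes steps. We instead add roots so that most of these eigenvalues stay near level $\epsilon$.

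**Overview.** Lemma 9 supplies an explicit nondecreasing function $m$ and a constant $D>0$. Put $M=L/D$, and let $\nu_t$ be the measure on $(0,\pi/2]$ with density $M\,m(t\tau/M)/\tau$. It increases with $t$.

> **Algorithm 1.** Input: $\epsilon$ and $\delta\in(0,1)$. Set $t_i=(1+\delta)^i$. In epoch $i=0,1,2,\ldots$:
> 1. Let $\tau_1,\tau_2,\ldots$ be the finitely many points at which the distribution function of $\nu_{t_{i+1}}-\nu_{t_i}$ first equals $1,2,\ldots$.
> 2. Apply the root blocks at the $\tau_j$, in increasing order of the fractional part $\{j\sqrt2\}$.
> 3. Apply the damping runs of Lemma 6 with budget $\delta^2t_i$.

**Complexity.** Each step uses one product with $A$, two stored iterates and no inner products. The root blocks use coefficients as large as 1, far outside the convergence range for constant momentum.

## 4 Convergence Analysis

### 4.1 Delayed Schedules

**Theorem 2.** $\lim_{\epsilon\to0}R_{\rm del}(\epsilon)=2$.

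**Proof Sketch.** For a monotone schedule, each step contributes essentially the rate of Power+M with the current coefficient. Averaged over scales, no coefficient delivers more than half of the oracle's rate. The full proof is in Appendix B.

### 4.2 Arbitrary Schedules

Define
$$G(r,s)=\log\left|\frac{r+s}{r-s}\right|,\qquad I(a,s)=\int_0^aG(r,s)\frac{r\,dr}{1-r^2},\qquad\alpha(s)=\min_{0<a<1}\frac{I(a,1)}{I(a,s)}.$$

**Theorem 3.** *We have*
$$\lim_{\epsilon\to0}R(\epsilon)=c_*:=\max_{0<s<1}\frac{\sqrt{1-s^2}}{1-s\,\alpha(s)}.$$
*For each $\delta$ and all sufficiently small $\epsilon$, Algorithm 1 satisfies $\limsup_{\lambda\to1}K/K^*\le(1+\delta)^2c_*$.*

*Remark 1:* The guarantee is $K\le(c_*+o(1))\log(1/\epsilon)/\sqrt{2\Delta}$. It has no $1/\Delta$ term and does not depend on $\lambda_2-\lambda_3$.

*Remark 2:* The lower bound uses that $\beta_k\ge0$ and that the error stays below $\epsilon$ from step $K$ onward.

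**Proof Sketch.** *Lower bound:* The number of zeros of $p_k$ in an interval can never later drop by more than two. This makes the rescaled, time-averaged density of zeros monotone. Harnack's inequality then gives one lower bound for each $s$. *Upper bound:* We construct a monotone density that attains equality for one value of $s$, and discretize it. See Appendices C and D.

### 4.3 Unspecified Accuracy

Let $F(\sigma)=\frac2\pi\int_0^{\pi/2}(1-\sigma^2\sin^2\phi)^{-1/2}d\phi$.

**Theorem 4.** *For every $b\in(0,1)$,*
$$\min_{\text{schedules}}\ \sup_{0<\lambda\le b}\ \limsup_{\epsilon\to0}\frac{K(\lambda,\epsilon)}{K^*(\lambda,\epsilon)}=Q(b):=\frac1{\gamma(b)}\int_0^{\gamma(b)}F(\operatorname{sech}t)\,dt.$$
*The lower bound holds for every sequence of polynomials with $\deg p_k\le k$. As $\Delta\to0$, we have $Q(1-\Delta)=\frac1\pi\log\frac{8e^2}\Delta+o(1)$.*

**Corollary 5.** *Let $h:(0,\infty)\to[1,\infty)$ be nondecreasing. A single schedule can achieve $K=\mathcal O\big(h(1/\Delta)\,\Delta^{-1/2}\log\frac1\epsilon\big)$ for all $\Delta,\epsilon\le\frac12$ if and only if $\sum_{j\ge0}1/h(4^j)<\infty$.*

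*Remark:* An overhead of $\log^{1.01}(1/\Delta)$ is therefore achievable, and $\log(1/\Delta)$ is not.

**Proof Sketch.** A weighted average of the convergence rates over all $\lambda\le b$ is at most $\gamma(b)$. Every run with edge at most $b$ attains this bound asymptotically. We find a mixture of runs whose rate is exactly proportional to the oracle's. See Appendix E.

## 5 Numerical Values

We report no experiments. Quadrature of the formula in Theorem 3 gives the following approximate values, on which no proof depends.

| $\operatorname{artanh}s$ | 1.4 | 1.5 | 1.6 |
|---|---|---|---|
| $\alpha(s)$ | 0.663 | 0.689 | 0.713 |
| $\sqrt{1-s^2}/(1-s\alpha(s))$ | 1.125 | 1.129 | 1.130 |

The optimality equation in the proof of Lemma 9 holds at $s\approx0.921$ and $a\approx0.937$, giving $c_*\approx1.13$. The factor in Theorem 4 is about 3.5 for gaps of at least $10^{-3}$, and about 5.7 for gaps of at least $10^{-6}$.

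## 6 Conclusion

When $\lambda_1$ and $\epsilon$ are known, the estimation phase of DMPower can be removed at an asymptotic cost of about 13% over the oracle, and no less. Keeping the delayed shape raises the cost to a factor of two. Leaving $\epsilon$ unspecified makes it logarithmic in the gap. Our constructions assume exact arithmetic and a known $\lambda_1$. We have not analyzed their numerical stability or the speed at which $R(\epsilon)$ converges.

## Appendix A. Preliminaries and Facts

Throughout, $C$ denotes a constant that may change from line to line.

### A.1 Runs

For $0\le\sigma\le1$ and $|x|\le1$, put
$$\rho_\sigma(x)=\int_{\max(|x|,\sigma)}^1\frac{dz}{\sqrt{z^2-\sigma^2}}.$$
This equals $\gamma(\sigma)$ on $[-\sigma,\sigma]$. Also, $-\rho_\sigma(x)$ is the mean of $\log|(x-z)/(1-z)|$ when $z$ has the arcsine law on $[-\sigma,\sigma]$.

A run of length $n$ has modulus at most $\min\{1,2e^{-n\rho_\sigma(x)}\}$ on $[-1,1]$, and at most $1/\cosh(n\gamma(\sigma))$ on $[-\sigma,\sigma]$. For $j\ge1$, a run *of type $j$* has length $2^j$ and edge $\operatorname{sech}2^{1-j}$. Its modulus is below $1/e$ whenever $\gamma(|x|)\ge2^{1-j}$.

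**Lemma 6.** *For each budget $n>0$, there is a concatenation of runs of total length at most $n$ whose polynomial satisfies $|P(\cos\theta)|\le e^{1-\sqrt{n\theta}/8}$ on $(0,\pi/2]$.*

*Proof.* Use $\lfloor\frac14\sqrt{n2^{-j}}\rfloor$ runs of each type $j$. Their total length is at most $\frac14\sum_{2^j\le n}\sqrt{n2^j}\le n$. The least $j$ with $2^{1-j}\le\theta$ has $2^{-j}>\theta/4$. Since $\gamma(\cos\theta)\ge\theta$, each run of that type contributes a factor at most $1/e$. ∎

### A.2 Zeros

The polynomial $p_k$ is the characteristic polynomial of the symmetric tridiagonal matrix $J_k$ with zero diagonal and off-diagonal entries $\sqrt{\beta_1},\ldots,\sqrt{\beta_{k-1}}$. Its zeros are therefore real.

**Lemma 7.** *If $k\le k'$, then in any interval $p_k$ has at most two more zeros than $p_{k'}$.*

*Proof.* Deleting one off-diagonal pair is a perturbation with at most one positive and one negative eigenvalue. It changes the number of eigenvalues in an interval by at most two. One such deletion makes $J_k$ a direct summand of $J_{k'}$. ∎

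A pair of zeros $\pm\cos\tau$ contributes $\ell(\theta,\tau)=\log|1-\sin^2\theta/\sin^2\tau|$ to $\log|p_k(\cos\theta)/p_k(1)|$. The product formula for the sine gives
$$\ell(\theta,\tau)=\sum_{j\in\mathbb Z}\log\left|1-\frac{\theta^2}{(\tau+j\pi)^2}\right|.\tag2$$
For $\theta,\tau\in(0,\pi/2]$, we also use three elementary facts.

- **(K1)** $\ell(\theta,\cdot)$ decreases before $\theta$ and increases after it, and $\ell\le2\log^+(\theta/\tau)$.
- **(K2)** If $\tau\ge2\theta$, then $-\log2\le\ell\le0$, $|\ell|\le C\theta^2/\tau^2$ and $|\partial_\tau\ell|\le C\theta^2/\tau^3$.
- **(K3)** If $\tau\le2\theta$, then $\ell\ge2\log(|\tau-\theta|/\theta)-C$, because $|\sin^2\tau-\sin^2\theta|\ge\sin^2(\tau-\theta)$.

### A.3 The Hypothesis for the Lower Bounds

Let $c>\liminf_{\epsilon\to0}R(\epsilon)$. For real $t$, write $k=2\lfloor t/2\rfloor$ and $P_t=p_k/p_k(1)$. Recall that $\operatorname{arccosh}(1/\epsilon)\sim L$ as $\epsilon\to0$, and $\gamma(\cos\theta)\sim\tan\theta$ as $\theta\to0$. Hence, along a sequence $\epsilon\to0$, there are schedules such that for all sufficiently large $t$,
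$$|P_t(\cos\theta)|\le e^{-L}\quad\text{whenever }0<\theta\le\pi/2\text{ and }\tan\theta\ge cL/t.\tag3$$
The same holds with delayed schedules if $c>\liminf R_{\rm del}(\epsilon)$. Constants in the lower bounds may depend on $c$.

## Appendix B. Proof of Theorem 2

*Upper bound.* Take the delayed schedule
$$4\beta_k=1-\frac{L^2-1/4}{(k+L)^2-1/4}.$$
It generates the Gegenbauer polynomials with parameter $L+\frac12$. By the Mehler–Heine formula (Szegő, Theorem 8.1.1),
$$p_k(\cos(z/k))/p_k(1)\to\Gamma(L+1)(2/z)^L\mathcal J_L(z)$$
locally uniformly, where $\mathcal J_L$ is the Bessel function.

Fix $\delta>0$. Since $|\mathcal J_L|\le1$, Stirling's formula bounds the modulus of the limit by $\epsilon/2$ for $z\ge(2+\delta)L$, once $L$ is large. Apply the convergence on a compact interval that starts at $(2+\delta)L$ and has two zeros of $\mathcal J_L$ in its interior. The successive relative maxima of $|p_k(x)|$ decrease as $x$ goes from 1 to 0 (Szegő, Theorem 7.33.1). Thus $E_k(\cos((2+\delta)L/k))\le\epsilon$ for all large $k$, and $R_{\rm del}(\epsilon)\le2+\delta$.

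*Lower bound.* Assume (3) for a delayed schedule. Put $\sigma_j=2\sqrt{\beta_j}\le1$. Then $\|J_k\|\le\cos\frac\pi{k+1}$.

**Step 1: counting zeros.** Let $Z(\tau)$ count the pairs of zeros $\pm\cos\tau'$ with $\tau'\le\tau$, and set
$$W(\tau)=\frac1\pi\sum_{j=1}^k\arccos\min\{1,\cos\tau/\sigma_j\}\le\frac{k\tau}\pi,\qquad W(\pi/2)=k/2.$$
We claim that $|Z(\tau)-W(\tau)|\le C(1+k\tau)^{2/3}$ for $\tau\le\pi/3$.

Cut off the initial part of $J_k$ on which $\sigma_j<\cos\tau$. It contributes to neither count. Cut the rest into at most $p=\lceil(1+k\tau)^{2/3}\rceil$ pieces of length at most $k/p+1$. The cuts change $Z(\tau)$ by $\mathcal O(p)$.

Consider a piece of length $n$ on which $\sigma_j$ varies by $d$. It is within $d$ in norm of a constant tridiagonal matrix with eigenvalues $\sigma\cos\frac{\pi i}{n+1}$, where $\sigma\ge\frac12$. Since $\arccos$ is $\frac12$-Hölder, its count differs from its share of $W$ by $\mathcal O(1+n\sqrt d)$. By monotonicity, the variations $d$ sum to at most $\tau^2$. The total error is $\mathcal O(p+k\tau/\sqrt p)$, which proves the claim.

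**Step 2: from zeros to rates.** Fix $\eta\in(0,1)$ and put $\theta=cL/t$. Let $\bar\ell(\tau)$ be the average of $\ell(\theta',\tau)$ over $\theta'\in[\theta,(1+\eta)\theta]$. By (3), $\int\bar\ell\,dZ\le-L$.

By (2), the function $\bar\ell(\tau)+2\log(\tau/\theta)$ has variation $\mathcal O_\eta(1)$ on $(0,4\theta]$, since averaging removes the logarithmic singularity. Integrate $\int\bar\ell\,d(Z-W)$ by parts. The contributions are as follows.

- On $(0,1/k)$ we have $Z=0$ and $W\le k\tau/\pi$, giving $\mathcal O_\eta(1)$.
- On $[1/k,4\theta]$, Step 1 gives $\mathcal O_\eta(L^{2/3}\log L)$.
- On $[4\theta,\pi/3]$, Step 1 and (K2) give $\mathcal O(L^{2/3})$.
- The rest, including the boundary term, is $\mathcal O(k\theta^2)=o(1)$ as $t\to\infty$.

Also $\int\ell(\theta',\tau)\,dW(\tau)=-\sum_j\rho_{\sigma_j}(\cos\theta')$ by A.1. With $c'=(1+\eta)c$, we obtain for all large $t$
$$L-C_\eta L^{2/3}\log L\le\sum_{j\le t}\rho_{\sigma_j}(\cos(c'L/t)).\tag4$$

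**Step 3: averaging over scales.** Put $z=\sqrt{1-\sigma^2}$. A change of variable in the definition of $\rho_\sigma$ gives
$$\rho_\sigma(\cos\theta)\le\frac{z-\sqrt{(z^2-\theta^2)_+}}{\cos\theta}.$$
Moreover,
$$\int_0^\Theta\Big(z-\sqrt{(z^2-\theta^2)_+}\Big)\frac{d\theta}\theta\le\frac\Theta2.$$
Indeed, for $\Theta\le z$ the integral is at most $\Theta^2/(2z)$. For $\Theta\ge z>0$ it equals $z(1+\log\frac\Theta{2z})$.

Integrate (4) against $dt/t$ on $[T,T^2]$. As $T\to\infty$, the right side becomes at most
$$(1+o(1))\sum_{j\le T^2}\frac{c'L}{2\max(j,T)}=(1+o(1))\frac{c'L}2\log T.$$
Letting $T\to\infty$, then $L\to\infty$, then $\eta\to0$ gives $c\ge2$. ∎

## Appendix C. The Extremal Density

**Lemma 8.** *For $0<s<1$, the minimum defining $\alpha(s)$ is attained at a unique point $a(s)$. Both $a$ and $\alpha$ are continuous. Moreover, $0<\alpha(s)<s$ and $s<a(s)<2s$.*

*Proof.* Let $\chi(r)=G(r,1)/G(r,s)$. On $(0,s)$ it equals $\operatorname{artanh}r/\operatorname{artanh}(r/s)$. This decreases strictly from $s$ to 0, because the ratios of the power series coefficients decrease. On $(s,1)$ it equals $\operatorname{artanh}r/\operatorname{artanh}(s/r)$, which increases strictly from 0 to $\infty$.

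The quotient $I(a,1)/I(a,s)$ is a weighted average of $\chi$ over $(0,a)$. It therefore decreases strictly until it meets $\chi(a)$ at some $a>s$, and increases strictly afterwards. This gives uniqueness and $0<\alpha<s$. Continuity follows from this strict unimodality and the joint continuity of $I$.

At the minimizer, $2a\le G(a,1)=\alpha G(a,s)<sG(a,s)$. This is impossible if $a\ge2s$, since then $G(a,s)\le\log3$. ∎

For $a\in(0,1)$, put $m_0=1/G(a,1)$ and $D=1-m_0I(a,1)$. With $v=\sqrt{\tau^2-1}$, define
$$m(\tau)=\begin{cases}0,&\tau<\sqrt{1-a^2},\\ m_0,&\sqrt{1-a^2}\le\tau\le1,\\ \frac1\pi\big(v+2m_0\arctan\frac av\big),&\tau>1.\end{cases}$$
Then $m(\tau)/\tau=1/\pi+\mathcal O(\tau^{-2})$ as $\tau\to\infty$. Let
$$f(y)=\int_0^\infty\log|1-y^2/\tau^2|\;m(\tau)\frac{d\tau}\tau.$$

**Lemma 9.** *There is an $s\in(0,1)$ such that, with $a=a(s)$, the function $m$ is nondecreasing, $D=1-s\alpha(s)>0$, and $f(y)\le-D$ for all $y\ge y_*:=\sqrt{1-s^2}$.*

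*Proof.* **Step 1: a formula for $f$.** For complex $y$, let $r=\sqrt{1-y^2}$ with $\operatorname{Re}r\ge0$. We claim that, for every $a$,
$$f(y)=\operatorname{Re}r-m_0\int_0^aG(r,z)\frac{z\,dz}{1-z^2}-D.\tag5$$
Both sides are continuous, even, $\mathcal O(1+|y|)$ and zero at the origin. By Liouville's theorem, it suffices to compare their Riesz measures, that is, their Laplacians divided by $2\pi$. Both measures lie on the real axis. The left side has density $m(|\tau|)/|\tau|$.

Away from the rays $|\tau|\ge1$, the function $-G(r,z)$ has unit masses at $\pm\tau=\pm\sqrt{1-z^2}$. Since $z\,dz/(1-z^2)=-d\tau/\tau$, the measures agree on $(-1,1)$.

At $\tau>1$, the density of the right side is $1/\pi$ times its normal derivative:
$$\frac\tau{\pi v}\left(1-m_0\int_0^a\frac{2z^2\,dz}{(z^2+v^2)(1-z^2)}\right)=\frac\tau{\pi v}\left(1-\frac{1-2m_0v\arctan(a/v)}{\tau^2}\right)=\frac{m(\tau)}\tau.$$
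The points $\pm1$ are removable by continuity. This proves (5).

**Step 2: the shape of $f$.** By (5), $f=-D$ on $[1,\infty)$. For $0\le s\le1$,
$$f(\sqrt{1-s^2})=\Phi_a(s)-D,\qquad\Phi_a(s):=s-m_0I(a,s).$$
We have $\Phi_a(0)=0$. Differentiating, with a principal value when $s<a$, gives
$$\Phi_a'(s)=\frac{s^2}{1-s^2}\left(\frac{m_0G(s,a)}s-1\right).$$
The bracket increases from $2m_0/a-1$ to $\infty$ on $(0,a)$. It is positive on $(a,1)$, where $G(s,a)>G(1,a)$. Two conclusions follow.

- If $2m_0\ge a$, then $\Phi_a>0$ on $(0,1)$.
- If $\Phi_a(s)=0$ for some $s\in(0,1)$, then $2m_0<a$ and $\Phi_a\le0$ on $[0,s]$.

**Step 3: choosing $s$.** Consider the continuous function $s\mapsto\Phi_{a(s)}(s)$. For small $s$, we have $a(s)<2s$, so $2m_0=1/\operatorname{artanh}a>a$ and the function is positive.

As $s\to1$, we have $\xi:=\operatorname{artanh}a(s)\to\infty$. Since $\alpha<1$,
$$m_0I(a,s)\ge m_0I(a,1)=\frac1\xi\int_0^\xi t\tanh t\,dt\to\infty.$$
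So the function is eventually negative, and it has a zero $s$.

At this zero, $m_0I(a,1)=\alpha(s)\,m_0I(a,s)=s\alpha(s)$, which gives the value of $D$. Step 2 gives the bound on $f$, and also $2m_0<a$. Finally, $m(1^+)=m_0$ and $\pi\,dm/dv=1-2m_0a/(a^2+v^2)>0$. Hence $m$ is nondecreasing. ∎

## Appendix D. Proof of Theorem 3

### D.1 Lower Bound

Assume (3), and fix any $s\in(0,1)$. We show that $c\ge\sqrt{1-s^2}/(1-s\alpha(s))$.

**Step 1: an inequality at one time.** Put $V=cL/(t\sqrt{1-s^2})$. For $x=\cos\theta$, use the coordinates $y=\tan\theta/V$ and $r=\sqrt{1-y^2}$. Then
$$x^2=\frac1{V^2(r_\infty^2-r^2)},\qquad r_\infty=\frac{\sqrt{1+V^2}}V.$$
Since $P_t$ is even, it is a rational function of $r$, finite at infinity. In $\operatorname{Re}r>0$ it has a pole of order $k/2$ at $r_\infty$, and its zeros $r_j$ there are real. It equals 1 at $r=1$. By (3), its modulus is at most $e^{-L}$ on the imaginary axis and on $[0,s]$. By the maximum principle,
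$$u(r)=\log|P_t|+L-\tfrac k2G(r,r_\infty)+\sum_jG(r,r_j)$$
is a nonpositive harmonic function in $\operatorname{Re}r>0$.

Fix $\eta\in(0,s)$, and let $\bar\alpha$ be the minimum of $\alpha$ on $[s-\eta,s]$. For $s'$ in this interval, Harnack's inequality gives $u(1)\le s'u(s')\le\bar\alpha u(s')$. Therefore, as $t\to\infty$,
$$\begin{aligned}L+\sum_j\big[G(r_j,1)-\bar\alpha G(r_j,s')\big]&\le\tfrac k2\big[G(1,r_\infty)-\bar\alpha G(s',r_\infty)\big]\\&=\frac{cL(1-\bar\alpha s')}{\sqrt{1-s^2}}+o(1).\end{aligned}$$
Terms with $r_j>1$ are nonnegative and may be dropped.

For $y<1$, let $\Psi(y)$ be the average of $G(r,1)-\bar\alpha G(r,s')$ over $s'\in[s-\eta,s]$. Put $\Psi=0$ on $[1,\infty)$. Then $\Psi$ is continuous on $(0,\infty)$ and positive near 0. The definition of $\alpha$ gives
$$\int_y^\infty\Psi(\tau)\frac{d\tau}\tau\ge0\quad\text{for all }y>0.\tag6$$
Let $n_t$ place mass $1/L$ at the $y$-coordinate of each zero of $p_k$ in $(0,1)$. We have shown that
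$$1+\int\Psi\,dn_t\le\frac{c\,(1-\bar\alpha\cdot(s-\eta))}{\sqrt{1-s^2}}+o(1).\tag7$$

**Step 2: local boundedness.** For $Y\ge1$, apply $u(1)\le0$ with $2YV$ in place of $V$. Each zero with $y\le Y$ then contributes at least 1 to the sum. The pole term is $k\operatorname{arsinh}(2YV)\le2YkV$. Hence
$$n_t((0,Y])\le2Yc/\sqrt{1-s^2}.$$

**Step 3: coupling different times.** The $y$-coordinate of a fixed point $x$ is proportional to $t$. Lemma 7 therefore gives
$$n_t(B)\le n_{\kappa t}(\kappa B)+2/L$$
for every interval $B$ and every $\kappa\ge1$.

Average $n_t$ over $[T,T^2]$ with the probability measure $dt/(t\log T)$. Choose $T=T(\epsilon)\to\infty$ large enough that (3) applies and the error in (7) tends to zero. By Step 2, a subsequence of these averages converges vaguely on $(0,\infty)$, as $\epsilon\to0$, to a measure $N$.

Replacing $t$ by $\kappa t$ changes the average on a bounded interval by $\mathcal O(\log\kappa/\log T)$. Consequently $N(B)\le N(\kappa B)$, first for intervals of continuity and then for all Borel sets. In the variable $\log y$, this says that $N$ has a nonnegative distributional derivative. Thus $dN=w(y)\,dy/y$, where $w\ge0$ is nondecreasing.

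The superlevel sets of $w$ are half-lines, so (6) implies $\int\Psi\,dN\ge0$. Since $\Psi$ is positive near 0, its integral is lower semicontinuous under vague convergence. Passing to the limit in (7), and then letting $\eta\to0$, gives
$$1\le\frac{c\,(1-s\alpha(s))}{\sqrt{1-s^2}}.$$

### D.2 Upper Bound

Take $m,D,y_*$ from Lemma 9, and let $L$ be large. The measure $\nu_t$ has density at most $Ct$ and mass $t/2+\mathcal O(M)$. It vanishes on $(0,2/t)$. In particular, $\nu_{t_0}=0$.

**Step 1: the continuous potential.** By (2), $\int\ell(\theta,\tau)\,d\nu_t$ is the integral of $\log|1-\theta^2/\tau^2|$ over $(0,\infty)$ against the even, $\pi$-periodic extension of $\nu_t$.

Compare this extension with the density $Mm(t\tau/M)/\tau$ on $(0,\infty)$. They agree on $(0,\pi/2]$. Because $m(y)/y-1/\pi=\mathcal O(\min\{1,y^{-2}\})$, their difference has $L^1$ norm $\mathcal O(M)$ on each interval of length $\pi$. For $t\ge M^2$, it is also $\mathcal O(1)$ pointwise on $(\pi/2,3\pi/4)$. Hence
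$$\int\ell(\theta,\tau)\,d\nu_t(\tau)=Mf(t\theta/M)+\mathcal O(M\theta^2),\qquad0<\theta\le\pi/2.\tag8$$

**Step 2: discrepancy.** Consider any moment of epoch $i$, and write $t=t_i$. The completed root blocks of this epoch are those with $\{j\sqrt2\}\le\zeta$, for some $\zeta\in[0,1]$. Put $\nu=(1-\zeta)\nu_{t_i}+\zeta\nu_{t_{i+1}}$. Let $Z(\tau)$ count all completed root blocks located in $(0,\tau]$. Then
$$|Z(\tau)-\nu((0,\tau])|\le C\delta^{-1}\log(2+t\tau),\tag9$$
and both counts vanish for $\tau<1/t$.

To prove (9), note that each earlier epoch has rounding error below 1. Only $\mathcal O(\delta^{-1}\log(2+t\tau))$ of those epochs have mass in $(0,\tau]$. For the current epoch, apply the classical estimate
$$\#\{j\le n:\{j\sqrt2\}\le\zeta\}=\zeta n+\mathcal O(\log(2+n))$$
with $n\le Ct\tau$ (Kuipers and Niederreiter, Chapter 2, Theorem 3.4).

**Step 3: the discrete potential.** Let $\theta\ge y_*M/t$. Put $\Lambda=2\log(2+t\theta)$ and $\tilde\ell=\max\{\ell(\theta,\cdot),-\Lambda\}$. By (K2) and (K3),
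$$\int(\tilde\ell-\ell)\,d\nu\le Ct\theta e^{-\Lambda/2}\le C.$$
By (K1), $\tilde\ell$ has size and total variation $\mathcal O(\Lambda)$ on $[1/t,\pi/2]$. Integrate by parts using (9), applying (K2) on $\tau\ge2\theta$. This gives
$$\int\ell\,dZ\le\int\tilde\ell\,dZ\le\int\ell\,d\nu+C\delta^{-1}\Lambda^2.$$

**Step 4: the error bound.** An unfinished root block contributes only a factor $x$. Every run, finished or not, has modulus at most 1. Apply Lemma 6 to the damping runs of epoch $i-1$, and combine it with Step 3, (8) and Lemma 9. For large $i$, every iterate in epoch $i$ satisfies
$$\log\left|\frac{p_k(\cos\theta)}{p_k(1)}\right|\le-DM+CM\theta^2+C\delta^{-1}\log^2(2+t\theta)-\frac\delta{12}\sqrt{t\theta}$$
for $y_*M/t\le\theta\le\pi/2$.

Since $t\theta\ge y_*M$, half of the last term absorbs the squared logarithm once $L$ is large in terms of $\delta$. The other half absorbs $CM\theta^2$ once $i$ is large. The right side is then at most $-DM=-L$.

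**Step 5: counting steps.** The number of steps before epoch $i$ is at most
$$2\nu_{t_i}((0,\pi/2])+\delta^2\sum_{j<i}t_j\le(1+\delta)t_i+\mathcal O(M).$$
Given a small $\theta$, take the first $i$ with $t_i\ge y_*M/\theta$. Step 4 applies to this epoch and all later ones, so
$$K(\cos\theta,\epsilon)\le(1+\delta)^2\,\frac{y_*}D\,\frac L\theta+\mathcal O(M).$$
As $\theta\to0$, we have $K^*\ge(1-o(1))L/\theta$. By Lemma 9, $y_*/D$ is one of the lower bounds proved in D.1. It is therefore the largest of them, and equals $c_*$. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 5

Define the probability measure
$$d\omega_b(x)=\frac{2\sqrt{1-b^2}\,dx}{\pi(1-x^2)\sqrt{b^2-x^2}},\qquad0<x<b.$$
It is the law of $|x|$ under the harmonic measure of $\overline{\mathbb C}\setminus[-b,b]$ at the point 1.

**Lemma 10.** *Every polynomial of degree at most $k$ satisfies $-\int\log E_k\,d\omega_b\le k\gamma(b)$. Also $\int\rho_\sigma\,d\omega_b=\gamma(b)$ for $0\le\sigma\le b$.*

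*Proof.* Let $g_\sigma$ be the Green function of the complement of $[-\sigma,\sigma]$ with pole at infinity. Then $g_\sigma(1)=\gamma(\sigma)$ and $\rho_\sigma=g_\sigma(1)-g_\sigma$.

The function $\log|p_k|-kg_b$ is subharmonic and bounded above on $\overline{\mathbb C}\setminus[-b,b]$. Its value at 1 is at most its boundary mean, which gives the first claim. For $0<\sigma\le b$, the function $g_\sigma-g_b$ is bounded and harmonic there, which gives the second. The case $\sigma=0$ follows by dominated convergence, since $0\le\rho_\sigma(x)\le\log(2/|x|)$. ∎

**Lemma 11.** *There is a positive measure $\mu$ on $[0,b]$, of mass $Q(b)$, such that $\int\rho_\sigma(x)\,d\mu(\sigma)=\gamma(x)$ for $0<x\le b$.*

*Proof.* Write $F(\sigma)=\sum_na_n^2\sigma^{2n}$, where $a_n=4^{-n}\binom{2n}n$. Regard $F$ as a distribution function on $[0,1)$, with a unit atom at 0. For $n\ge1$, Wallis' formula gives
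$$\int_0^z\frac{2n\sigma^{2n-1}\,d\sigma}{\sqrt{z^2-\sigma^2}}=\frac{z^{2n-1}}{a_n}.$$
Hence
$$\int_{[0,z)}\frac{dF(\sigma)}{\sqrt{z^2-\sigma^2}}=\sum_{n\ge0}a_nz^{2n-1}=\frac1{z\sqrt{1-z^2}}=-\gamma'(z).$$
Integrating over $z\in(x,1)$ yields $\int\rho_\sigma(x)\,dF(\sigma)=\gamma(x)$.

For $x\le b\le\sigma$ we have $\rho_\sigma(x)=\gamma(\sigma)$. We may therefore replace the part of $dF$ above $b$ by an atom at $b$ of mass
$$\frac1{\gamma(b)}\int_b^1\gamma\,dF=\frac1{\gamma(b)}\int_0^{\gamma(b)}\big(F(\operatorname{sech}t)-F(b)\big)\,dt.$$
The total mass is then $Q(b)$. ∎

**Proof of Theorem 4.** *Lower bound:* Suppose the ratio is at most $c$ for every $\lambda\le b$. Then $\liminf_k(-\frac1k\log E_k(\lambda))\ge\gamma(\lambda)/c$. Also $E_k(\lambda)\le E_k(b)\le1$ for large $k$. Fatou's lemma and Lemma 10 give $\int\gamma\,d\omega_b\le c\,\gamma(b)$. By Lemmas 10 and 11, the left side equals $Q(b)\gamma(b)$. Thus $c\ge Q(b)$.

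*Upper bound:* In epoch $n$, use $n$ runs of length $n$, with edges at the $j/n$-quantiles of $\mu/Q(b)$. Fix $\lambda\in(0,b]$. The function $\sigma\mapsto\rho_\sigma(\lambda)$ is continuous on $[0,b]$. By A.1 and Lemma 11, the polynomial of epoch $n$ is bounded on $[-\lambda,\lambda]$ by
$$2^n\exp\big(-n^2(\gamma(\lambda)/Q(b)-o(1))\big).$$
An unfinished epoch has modulus at most 1 and takes a vanishing fraction of the steps. Hence $E_k(\lambda)\le\exp(-k(\gamma(\lambda)/Q(b)-o(1)))$.

The asymptotic formula follows from $F(\operatorname{sech}t)=\frac2\pi\log\frac4t+o(1)$ as $t\to0$. ∎

**Proof of Corollary 5.** *Necessity:* The assumed bound gives
$$\liminf_k\Big(-\frac1k\log E_k(1-\Delta)\Big)\ge\frac{\sqrt\Delta}{C\,h(1/\Delta)}.$$
The density of $\omega_b$ is at least $\frac2\pi\sqrt{1-b^2}\,(1-x^2)^{-3/2}$. Apply Fatou's lemma and Lemma 10, and let $b\to1$. Since $\gamma(b)/\sqrt{1-b^2}\to1$, we obtain
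$$\int_0^{1/2}\frac{d\Delta}{\Delta\,h(1/\Delta)}<\infty.$$
This is equivalent to convergence of the series.

*Sufficiency:* Give the $i$-th run of type $j$ the stamp $i\,2^jh(4^{j-2})$, and execute the runs in order of their stamps. The runs with stamp at most $S$ have total length at most $S\sum_j1/h(4^{j-2})=\mathcal O(S)$.

Given $\Delta$, take the least $j$ with $2^{1-j}\le\gamma(1-\Delta)$. Since $\gamma(1-\Delta)\ge\sqrt{2\Delta}$, we have $4^j\le8/\Delta$. The error stays below $\epsilon$ once $\lceil L\rceil$ runs of type $j$ are complete. This takes $\mathcal O(L\,\Delta^{-1/2}h(1/\Delta))$ steps. ∎
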